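\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}

\title{On the propriety of the posterior under the Wasserstein prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a general propriety theorem for the prior based on the Wasserstein information matrix. Consider any $d$-parameter family of log-concave densities on $\R^m$ that, up to a normalising constant, is definable in an o-minimal structure. Then the posterior is proper whenever the sample has more than $d$ points and does not lie in a hyperplane. For samples in general position, the result extends to unimodal families whose standardised densities decay like $|x|^{-\gamma}$ with $\gamma>\max(3,2m)$, and this exponent is sharp for every $m$. For linear regression with unknown shape parameters, we obtain conditions that are necessary and sufficient.
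\end{abstract}

\section{Introduction}

Priors obtained from formal rules are often improper \citep{kass}, so the existence of the posterior has to be checked before they are used. This is usually done one model at a time, and the check can fail in simple cases. For example, the Jeffreys prior of the two-piece normal distribution, a log-concave family with three parameters, leads to an improper posterior \citep{rubiosteel}.

\citet{lirubio} replaced the Fisher information in Jeffreys' rule by the Wasserstein information matrix (WIM) of \citet{lizhao}, and called the result the Wasserstein prior. They obtained a proper posterior for sample sizes $n>1$ in the exponential model, $n>2$ in location-scale models generated by suitable scale mixtures of normals, and $n>p+1$ in normal linear regression with $p$ coefficients. In all three cases the prior is flat. They also showed that the prior of the skew-normal shape parameter is integrable when location and scale are known. With all three parameters unknown, they used a product of separate priors instead of the joint Wasserstein prior. Since then, \citet{fukushi} have calculated the WIM of a class of location-scale-shape models, and \citet{bolin} have used Wasserstein distances to build a different class of priors, which penalise complexity. We know of no propriety theorem for the Wasserstein prior that covers general shape parameters or multivariate observations.

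The three thresholds above all read $n>d$, where $d$ is the number of parameters. We show that this is a general rule. The reason is that the prior mass of the distributions within Wasserstein distance $R$ of a point mass is at most of order $R^d$ (Theorem~\ref{th:vol}), whereas the likelihood at distance $R$ is at most of order $R^{-n}$. This gives propriety (Theorem~\ref{th:proper}) in any dimension, with no formula for the prior and no group structure, and the support may depend on the parameters. For log-concave families, the only further assumption is a definability condition satisfied by the usual closed-form densities (Corollary~\ref{cor:lc}). The two-piece normal shows that the corresponding statement for the Jeffreys prior is false. Section~\ref{sec:ex} gives exact conditions in regression, including the joint prior for skew-normal errors, and Section~\ref{sec:counter} shows that none of our three assumptions can be dropped. Proofs are in the Appendix.

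The proof of Theorem~\ref{th:vol} builds on two known ideas. The first is to follow a point of nearly maximal speed along a definable curve. This is the talweg method of \citet{kurdyka}, which \citet{daniilidis} applied to one-parameter families of sets. The second is to bound a volume by those of its coordinate projections, counted with multiplicity. This is classical in tame geometry \citep{yomdin}, and \citet{dowty} used a related argument for the Fisher volume of logistic regression.

\section{Wasserstein information matrix}

Let $f(x\mid\theta)$ be a density on $\R^m$, with $\theta$ in an open set $\Theta\subset\R^d$. We write $\partial_v=\sum_i v_i\,\partial/\partial\theta_i$ for $v\in\R^d$. \citet{lizhao} define the WIM by $v^\top W(\theta)v=\E_\theta|\nabla\Phi_v(X)|^2$, where $\Phi_v$ solves $-\nabla\cdot(f\nabla\Phi_v)=\partial_vf$. We use the weak form of this definition, which also makes sense for discontinuous densities. Let $\T$ be the space of smooth functions on $\R^m$ with compactly supported gradient. Then
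\begin{equation}\label{eq:dual}
\{v^\top W(\theta)v\}^{1/2}=\sup\left\{|\partial_v\E_\theta\varphi(X)|:\ \varphi\in\T,\ \E_\theta|\nabla\varphi(X)|^2\le1\right\}.
\end{equation}
By the Riesz representation theorem, a finite supremum equals the norm of $\nabla\Phi_v$ in $L^2(f)$, so that \eqref{eq:dual} defines a quadratic form. For $m=1$ and distribution function $F$, it reduces to the expression used by \citet{lirubio},
\begin{equation}\label{eq:wim1}
W(\theta)=\E_\theta\left[\frac{\nabla_\theta F(X\mid\theta)\,\nabla_\theta F(X\mid\theta)^\top}{f(X\mid\theta)^2}\right].
\end{equation}
The WIM of independent observations is the sum of their WIMs \citep[Proposition~5]{lizhao}.

\section{The Wasserstein prior}

The Wasserstein prior and the marginal likelihood of an i.i.d.\ sample are
\[
\pi_W(\theta)=\sqrt{\det W(\theta)},\qquad \M=\int_\Theta\prod_{i=1}^nf(x_i\mid\theta)\,\pi_W(\theta)\,d\theta .
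\]
We call the posterior proper if $\M<\infty$. The degenerate event $\M=0$ has probability zero under $\pi_W$-almost every $\theta$, by Fubini's theorem.

\subsection{Conditions on the model}

Fix an o-minimal structure on the real field \citep{dries}, and call a set or function \emph{definable} if it belongs to that structure. For applications it suffices to know that there is one such structure containing the polynomials, $\exp$ and $\log$, and closed under arithmetic, composition, definition by finitely many cases, and antiderivatives of continuous functions of one variable \citep{speissegger}. In particular it contains the standard normal density $\phi$ and distribution function $\Phi$. We consider three conditions.

\begin{itemize}
\item[(T)] \emph{Tameness.} $f(x\mid\theta)=h(x,\theta)/Z(\theta)$ for a definable function $h:\R^m\times\Theta\to[0,\infty)$.
\item[(U)] \emph{Unimodality up to a factor.} There is $\kappa\ge1$ such that, for all $\theta$ and $t>0$, we have $f(\cdot\mid\theta)\ge t/\kappa$ on the convex hull of $\{x:f(x\mid\theta)>t\}$.
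\item[(E$_\gamma$)] \emph{Common envelope after standardisation.} There is $K<\infty$ such that, for each $\theta$, some $\mu\in\R^m$ and some invertible matrix $A$ satisfy
\[
|\det A|\,f(\mu+Az\mid\theta)\le K(1+|z|)^{-\gamma}\qquad\text{for all }z\in\R^m.
\]
\end{itemize}

Neither the normalising constant $Z$ nor the distribution function is assumed to be definable. Densities with convex upper level sets satisfy (U) with $\kappa=1$, and larger values of $\kappa$ allow several modes separated by shallow valleys.

\subsection{Prior mass}

The first result says that the prior grows no faster than Lebesgue measure in $\R^d$. Note that $\E_\theta|X-c|^2$ is the squared Wasserstein-2 distance to the point mass at $c$.

\begin{theorem}\label{th:vol}
Suppose that {\rm(T)}, {\rm(U)} and {\rm(E$_\gamma$)} hold with $\gamma>\max(3,2m)$. Then, for almost every $\theta$, the WIM \eqref{eq:dual} exists, is finite, and equals \eqref{eq:wim1} if $m=1$. There is a constant $C$, depending only on the model, such that
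\[
\int_{\{\theta:\ \E_\theta|X-c|^2\le R^2\}}\pi_W(\theta)\,d\theta\le CR^d\qquad\text{for all }c\in\R^m,\ R>0.
\]
In particular, $\pi_W$ is integrable if $\sup_\theta\E_\theta|X|^2<\infty$.
\end{theorem}

\subsection{Propriety of the posterior}

We can now state the main result.

\begin{theorem}\label{th:proper}
Under the assumptions of Theorem~\ref{th:vol}, let $x_1,\dots,x_n$ be a sample that is not contained in an affine hyperplane. Suppose that any $m+1$ of these points are affinely independent, or that $\gamma\ge n$. If $n>d$, then the posterior under the Wasserstein prior is proper. Moreover, $(\E_\theta|X|^2)^{1/2}$ has finite posterior moments of every order $s\in(0,n-d)$.
\end{theorem}

The conditions on the sample hold with probability one when $n>m$. For log-concave densities, two of the three conditions on the model are automatic.

\begin{corollary}\label{cor:lc}
Consider a $d$-parameter family of log-concave densities on $\R^m$ that satisfies {\rm(T)}. The posterior under the Wasserstein prior is proper for every sample of size $n>d$ that is not contained in an affine hyperplane.
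\end{corollary}

For $m=1$, the last condition only says that the observations are not all equal.

\section{Examples}\label{sec:ex}

\subsection*{Non-regular and multivariate families}

Corollary~\ref{cor:lc} applies with no calculation to the three-parameter gamma, Weibull and exponential power families with shape greater than $1$, and to the four-parameter beta family with both shapes greater than $1$. It also covers the normal distribution with unknown truncation points, the uniform distribution on an unknown simplex, and the multivariate skew-normal distribution with all parameters unknown.

Theorem~\ref{th:proper} covers the $m$-variate Student-$t$ family with unknown location, scatter and degrees of freedom $\nu>\nu_0$, for any fixed $\nu_0>\max(2,m)$. Indeed, the normalising constants are bounded, and $(1+r^2/\nu)^{-(\nu+m)/2}\le(1+r^2/\gamma)^{-\gamma/2}$ with $\gamma=\nu_0+m$.

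\subsection*{Linear regression with unknown shape}

Consider the model
\begin{equation}\label{eq:lrm}
y_i=x_i^\top\beta+\sigma\epsilon_i,\qquad \epsilon_i\stackrel{i.i.d.}{\sim}g(\cdot\mid\alpha),\qquad i=1,\dots,n,
\end{equation}
where $\beta\in\R^p$, $\sigma>0$, the shape $\alpha$ ranges over an open subset of $\R^k$, and the design matrix $\bX$ has full column rank. Put
\[
d=p+1+k,\qquad q=\min_\beta\#\{i:y_i\ne x_i^\top\beta\}.
\]
Thus $q\ge1$ exactly when $\by$ is outside the column space of $\bX$, and $q=n-p$ with probability one. Location-scale-shape models correspond to $p=1$ and $x_i=1$. In that case $n-q$ is the largest number of equal observations.

\begin{theorem}\label{th:lrm}
Suppose that $g(z\mid\alpha)\le K(1+|z|)^{-\gamma}$ for all $z$ and $\alpha$. If $k\ge1$, assume that $\gamma>3$ and that $g$ satisfies {\rm(T)} and {\rm(U)}. If $k=0$, assume only that $\gamma>1$ and that $g$ has a finite second moment. Then:
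\begin{itemize}
\item[(i)] The joint Wasserstein prior is $\pi_W(\beta,\sigma,\alpha)=\sigma^kw(\alpha)$, where $w$ is integrable. If $k=0$, then $w$ is a positive constant.
\item[(ii)] The posterior is proper if
\begin{equation}\label{eq:exact}
0<n-d<\gamma q .
\end{equation}
\item[(iii)] If $g(\cdot\mid\alpha)$ is bounded away from zero near the origin for a set of $\alpha$ of positive $w$-measure, then $\M>0$, and $n>d$ and $q\ge1$ are necessary for propriety. If $\inf_z(1+|z|)^\gamma g(z\mid\alpha)>0$ on such a set, then \eqref{eq:exact} is necessary and sufficient.
\end{itemize}
\end{theorem}

The case $k=0$ is elementary and contains Theorem~6 of \citet{lirubio}. It also contains their Theorem~2 for samples without ties, since a bounded unimodal density with finite variance satisfies the bound with $\gamma=3$. That theorem does need a restriction on ties: for Student-$t_3$ errors and six observations, five of them equal, we have $n-d=4=\gamma q$ and the posterior is improper. The role of exactly fitted observations under priors that are powers of $\sigma$ is known from \citet{fernandez}. The new ingredient here is the integrability of $w$.

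\subsection*{Skewed distributions}

Consider the skew-symmetric densities \citep{azzalini}
\begin{equation}\label{eq:skew}
g(z\mid\alpha)=2f_0(z)F_1(\alpha\xi(z)),\qquad\alpha\in\R,
\end{equation}
where $f_0$ is a symmetric unimodal density, $F_1$ is a distribution function with $F_1(s)+F_1(-s)=1$, and $\xi$ is odd and nondecreasing. The skew-normal has $f_0=\phi$, $F_1=\Phi$ and $\xi(z)=z$. For the skew-$t$, $f_0$ is the $t_\nu$ density, $F_1$ is the $t_{\nu+1}$ distribution function, and $\xi(z)=z\{(\nu+1)/(\nu+z^2)\}^{1/2}$. We also consider the two-piece normal density $g(z\mid\alpha)=\phi\{z/(1-\alpha\operatorname{sign}z)\}$, with $|\alpha|<1$.

\begin{theorem}\label{th:skew}
\begin{itemize}
\item[(i)] If $f_0$, $F_1$ and $\xi$ are definable and $f_0(z)\le K(1+|z|)^{-\gamma}$ with $\gamma>3$, then the Wasserstein prior of $\alpha$ in \eqref{eq:skew} is integrable.
\item[(ii)] In \eqref{eq:lrm} with skew-normal or two-piece normal errors, the joint Wasserstein prior gives a proper posterior if and only if $n>p+2$ and $\by$ is outside the column space of $\bX$.
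\item[(iii)] With skew-$t$ errors and fixed $\nu>2$, it gives a proper posterior if and only if $0<n-p-2<(\nu+1)q$.
\end{itemize}
\end{theorem}

The skew-normal case of (i) is Theorem~3(iii) of \citet{lirubio}. By (ii), the joint prior for an i.i.d.\ skew-normal sample requires four observations, whereas three suffice for their product prior.

\section{Counterexamples}\label{sec:counter}

The next result shows that (T) and (U) cannot be omitted, and that the bound on $\gamma$ is optimal in every dimension.

\begin{theorem}\label{th:sharp}
In each of the following cases there is a one-parameter model with $\sup_\theta\E_\theta|X|^2<\infty$ whose posterior is improper, for every $n$, on a set of samples that has positive probability under every $\theta$:
\begin{itemize}
\item[(i)] $m=1$, {\rm(U)} holds, and {\rm(E$_\gamma$)} holds for all $\gamma$;
\item[(ii)] $m=1$, {\rm(T)} holds, and {\rm(E$_\gamma$)} holds for all $\gamma$;
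\item[(iii)] $m\ge1$ is arbitrary, and {\rm(T)}, {\rm(U)} and {\rm(E$_\gamma$)} hold with $\gamma=\max(3,2m)$.
\end{itemize}
\end{theorem}

It also matters that the constant in (E$_\gamma$) does not depend on $\theta$. For the log-normal family, \eqref{eq:wim1} gives $\pi_W(\mu,\sigma)=e^{2\mu+2\sigma^2}$. The likelihood is at least a constant times $\sigma^{-n}$ for $0\le\mu\le1\le\sigma$, so the posterior is improper for every sample.

\section{Discussion}

We have shown that, for a wide class of models, propriety under the Wasserstein prior can be established by counting parameters. The threshold $n>d$ cannot be lowered in general, since it is necessary for the models of Theorem~\ref{th:lrm}(iii). We do not claim that it is necessary for each individual model. When the prior is integrable, for instance, no observations are needed, and particular multivariate families may also need fewer than $d+1$. Finding their exact thresholds would be a natural next step. The examples in Section~\ref{sec:counter} indicate where the prior should be used with care: in models with deep valleys between modes, and in models whose standardised tails become arbitrarily heavy.

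\section*{Appendix}

\section*{Auxiliary results}

We use the following standard facts \citep{dries,driesmiller}. A \emph{definable family} consists of the sections of one definable set or function, indexed by finitely many real parameters.
\begin{itemize}
\item[(O1)] Sets described by first-order formulas in definable sets are definable. From a definable family of nonempty sets one can choose points that depend definably on the index.
\item[(O2)] A definable set is Lebesgue null if and only if it has empty interior, and then its closure is null. The boundary of a definable set is null. A definable map on an open set is $C^1$ outside a closed definable null set.
\item[(O3)] The sets in a definable family have a bounded number of connected components. The functions in a definable family of functions of one variable are monotone on a bounded number of pieces. Hence the variation of each is at most a fixed multiple of its supremum norm.
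\end{itemize}
A statement holds for \emph{generic} $\theta$ if it holds outside a closed definable null set.

\begin{lemma}\label{lem:area}
Let $\Xi_0,\Xi_1,\dots$ be vector-valued maps on $\Theta$ from one definable family, and let $|\Xi_j|\le C_0$ on a measurable set $S$. Let $\eta,R>0$. Suppose that, for almost every $\theta\in S$ and all $v$,
\[
\{v^\top W(\theta)v\}^{1/2}\le C_0R\sum_j2^{-\eta j}|\partial_v\Xi_j(\theta)| .
\]
Then $W$ is finite almost everywhere on $S$ and $\int_S\pi_W\le CR^d$, where $C$ depends only on the family, $C_0$ and $\eta$.
\end{lemma}

\begin{proof}
List the components of all the $\Xi_j$ as $g_1,g_2,\dots$, and put $a_l=2^{-\eta j}$ if $g_l$ comes from $\Xi_j$. Then $\sum_la_l^{1/2}<\infty$. Form a map into $\R^d$ from any $d$ functions among the $g_l$ and the coordinates $\theta_i$. A point near which this map is $C^1$ with nonzero Jacobian is isolated in its fibre, so by (O3) each fibre contains a uniformly bounded number of such points. The area formula gives
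\[
\int_S|\det(\nabla g_{l_1},\dots,\nabla g_{l_d})|\,d\theta\le C .
\]
Taking $d-1$ of the functions to be coordinates, it also bounds $\int_{S\cap B}|\nabla g_l|$ uniformly in $l$, for each ball $B$. Hence $\sum_la_l^{1/2}|\nabla g_l|<\infty$ almost everywhere on $S$, and $W$ is finite there. By the Cauchy--Schwarz inequality, $W\preceq CR^2\sum_la_l\nabla g_l\nabla g_l^\top$. The Cauchy--Binet formula now gives
\[
\pi_W\le CR^d\sum_{l_1<\dots<l_d}(a_{l_1}\cdots a_{l_d})^{1/2}\,|\det(\nabla g_{l_1},\dots,\nabla g_{l_d})|,
\]
and we integrate over $S$.
\end{proof}

\begin{lemma}\label{lem:sup}
Let $\Omega$ be an open Euclidean ball, and let $\rho:\Omega\times\Theta\to[-1,1]$ be definable and $1$-Lipschitz in its first argument. There is a definable map $\Gamma:\Theta\to(\Omega\times[-1,1])^d$ such that, for generic $\theta$,
\[
\sup_{z\in\Omega}|\rho(z,\theta+v)-\rho(z,\theta)|\le4d\,|\partial_v\Gamma(\theta)|+o(|v|)\qquad\text{as }v\to0 .
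\]
If $\rho$ ranges over a definable family, so does $\Gamma$.
\end{lemma}

\begin{proof}
Let $U$ be the open definable set of points near which $\rho$ is $C^1$. By (O2) and Fubini's theorem, its section $U_\theta$ has full measure in $\Omega$ for generic $\theta$. At such $\theta$ the function $\rho(z,\cdot)$ is continuous for $z\in U_\theta$, and hence for every $z$ by the Lipschitz condition. Put $\Lambda(\theta)=\{\nabla_\theta\rho(z,\theta):z\in U_\theta\}$.

We claim that $\Lambda(\theta)$ is bounded for generic $\theta$. Otherwise, by (O2), there are an index $i$ and an open set of $\theta$ on which the $i$th coordinate is unbounded on $\Lambda(\theta)$. This open set contains a segment of length $\ell>0$ parallel to the $i$th axis. For $\theta$ on the segment and $L>0$, choose $z_L(\theta)\in U_\theta$ definably with $|(\partial\rho/\partial\theta_i)(z_L(\theta),\theta)|>L$. The curve $z_L$ is $C^1$ outside a finite set. By the chain rule, $L\ell$ is at most the variation of $\rho(z_L(\cdot),\cdot)$ plus that of $z_L$. By (O3) this sum is bounded uniformly in $L$, a contradiction.

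If $\Lambda(\theta)$ is bounded and nonempty, there are $z_1,\dots,z_d\in U_\theta$ such that every element of $\Lambda(\theta)$ is a combination of the vectors $\lambda_i=\nabla_\theta\rho(z_i,\theta)$ with coefficients in $[-2,2]$. To see this, choose from $\Lambda(\theta)$ a basis of its span whose determinant, in that span, is at least half the supremum in absolute value. Apply Cramer's rule, and fill the list with arbitrary points of $U_\theta$.

By (O1) the $z_i$ can be chosen definably in $\theta$ and in any further parameters. Set $\Gamma(\theta)=(z_i(\theta),\rho(z_i(\theta),\theta))_{i\le d}$, and let $\Gamma$ be constant on the exceptional set. On a ball of generic points where $\Gamma$ is $C^1$, the chain rule gives $|\lambda_i\cdot v|\le2|\partial_v\Gamma|$. Therefore
\[
|\partial_v\rho(z,\theta)|\le4d\,|\partial_v\Gamma(\theta)|\qquad\text{for all }z\in U_\theta .
\]
Fix a segment $[\theta,\theta+v]$ in this ball. For almost every $z$, the set of $s\in[0,1]$ with $(z,\theta+sv)\notin U$ is null, and hence finite. For these $z$, continuity gives
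\[
|\rho(z,\theta+v)-\rho(z,\theta)|\le4d\int_0^1|\partial_v\Gamma(\theta+sv)|\,ds .
\]
This extends to all $z$ by density, and the result follows because $\Gamma$ is $C^1$.
\end{proof}

\begin{lemma}\label{lem:tube}
Let $u:\R^m\times\Theta\to[0,1]$ be definable. Suppose that $u(\cdot,\theta)$ vanishes outside a convex set $D(\theta)$ with $\{|z|<1\}\subset D(\theta)\subset\{|z|\le m\}$. There is a definable map $\Gamma$, bounded in terms of $m$ and $d$, such that for generic $\theta$ and every Lipschitz function $\psi$,
\[
\int|\psi(z)|\,|u(z,\theta+v)-u(z,\theta)|\,dz\le C\,|\partial_v\Gamma(\theta)|\int_{D(\theta)}(|\psi|+|\nabla\psi|)+o(|v|).
\]
If $u$ ranges over a definable family, so does $\Gamma$, and $C$ is uniform over the family.
\end{lemma}

\begin{proof}
Let $P_\theta=\{(z,s):0<s<u(z,\theta)\}$. These sets lie in the open ball $\Omega\subset\R^{m+1}$ of radius $m+2$. Apply Lemma~\ref{lem:sup} to the truncated signed distance
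\[
\rho(\zeta,\theta)=\min\{1,\operatorname{dist}(\zeta,P_\theta)\}-\min\{1,\operatorname{dist}(\zeta,\R^{m+1}\setminus P_\theta)\},
\]
and put $\delta=\sup_\Omega|\rho(\cdot,\theta+v)-\rho(\cdot,\theta)|$. For small $v$ we have $\delta<1$. On the symmetric difference $\Delta$ of $P_\theta$ and $P_{\theta+v}$, one of the two signed distances is nonnegative and the other is nonpositive. So $\Delta$ lies within distance $\delta$ of the boundary $T_0$ of $P_\theta$, which is a null set.

Put $T_i=T_{i-1}+[-\delta,\delta]e_i$ for $i=1,\dots,m+1$, so that $\Delta\subset T_{m+1}$. By (O3), each line parallel to $e_i$ meets $T_{i-1}$ in at most $N$ intervals or points, with $N$ uniform. It therefore meets $T_i\setminus T_{i-1}$ in length at most $2N\delta$. If $\Psi$ is Lipschitz with compact support in $\R^{m+1}$, the supremum of $|\Psi|$ on a line is at most the integral of $|\nabla\Psi|$ along it. Integrating over lines and summing over $i$, we obtain
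\begin{equation}\label{eq:tube}
\int_\Delta|\Psi|\le C\delta\int_{\R^{m+1}}|\nabla\Psi| .
\end{equation}
In particular $\Delta$ has volume $O(\delta)$.

A radial map of $\R^m$, bi-Lipschitz with constants depending only on $m$, takes the closure of $D(\theta)$ onto the closed unit ball. Reflection in the unit sphere and a cut-off thus give a compactly supported Lipschitz function $\tilde\psi$, equal to $\psi$ on $D(\theta)$, with
\[
\int_{\R^m}(|\tilde\psi|+|\nabla\tilde\psi|)\le C\int_{D(\theta)}(|\psi|+|\nabla\psi|).
\]
The integral to be bounded is $\int_\Delta|\psi(z)|\,dz\,ds$. On $\Delta$, the point $z$ is within distance $\delta$ of $D(\theta)$, so $|\psi-\tilde\psi|=O(\delta)$. Replacing $\psi$ by $\tilde\psi$ therefore costs $O(\delta^2)=o(|v|)$. Finally, apply \eqref{eq:tube} to $\Psi(z,s)=\tilde\psi(z)\chi(s)$, where $\chi$ is a fixed cut-off equal to $1$ on $[0,1]$, and use the bound on $\delta$ from Lemma~\ref{lem:sup}.
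\end{proof}

\section*{Proof of Theorem \ref{th:vol}}

Fix $c$ and $R$, and let $S=\{\theta:\E_\theta|X-c|^2\le R^2\}$. The constants implicit in $\lesssim$ and $\asymp$ depend only on the model. We cut the density into horizontal layers, rescale each layer so that Lemma~\ref{lem:tube} applies, and add the resulting bounds.

\paragraph{Step 1: layers.}
Dividing by $\sup_xh(x,\theta)$, which is definable, we may assume that $\sup_xh=1$. Let $g(z)=|\det A|f(\mu+Az\mid\theta)$ be the density in (E$_\gamma$). Choose $\tau\in(0,K)$ with $\int\min\{\tau,K(1+|z|)^{-\gamma}\}\,dz\le1/2$. Then $\{g>\tau\}$ has volume at least $1/(2K)$, and $\tau<\sup g\le K$. With $t_0=\tau/K$, we get
\begin{equation}\label{eq:env}
Z\asymp|\det A|,\qquad |\{h>t_0\}|\gtrsim|\det A|,\qquad h(\mu+Az,\theta)\le t_0^{-1}(1+|z|)^{-\gamma}.
\end{equation}
For $j\ge0$ put $t_j=2^{-j}t_0$ and $r_j=(t_0t_j)^{-1/\gamma}\ge1$. Put $b_0=1$ and $b_j=t_j$ for $j\ge1$. The layers $h_j=\min\{(h-t_j)_+,b_j\}$ satisfy
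\[
\sum_{j\le J}h_j=h-\min(h,t_J).
\]
The layer $h_j$ vanishes outside $H_j(\theta)$, the convex hull of $\{x:h(x,\theta)>t_j\}$. By \eqref{eq:env}, $H_0\subset H_j\subset\mu+A\{|z|\le r_j\}$. By John's ellipsoid theorem and (O1), we can choose vectors $c_j(\theta)$ and invertible matrices $B_j(\theta)$, definably in $(\theta,t_j)$, such that
\[
\{|z|<1\}\subset D_j:=B_j^{-1}(H_j-c_j)\subset\{|z|\le m\}.
\]
Put $V_j=|\det B_j|/|\det B_0|$. Then
\begin{equation}\label{eq:V}
|H_0|\asymp|\det B_0|\asymp|\det A|\asymp Z,\qquad 1\lesssim V_j\asymp|H_j|/|H_0|\lesssim r_j^m .
\end{equation}
By (E$_\gamma$), the mean of $g$ is bounded. Its one-dimensional marginals have uniformly bounded densities, and hence variances bounded below. On $S$ we therefore have $\|A\|^2\lesssim\operatorname{tr}\operatorname{Cov}_\theta(X)\le R^2$ and $|\mu-c|\lesssim R$. Consequently
\begin{equation}\label{eq:size}
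\operatorname{diam}H_j+\|B_j\|+|c_j-c|\lesssim Rr_j\qquad\text{on }S .
\end{equation}

\paragraph{Step 2: existence of the derivatives.}
The matrix $A^{-1}B_0$ is bounded and its determinant is bounded away from zero. So $\|A\|\lesssim\|B_0\|$ and $|\mu-c_0|\lesssim\|B_0\|$. Near a generic point, $B_0$ and $c_0$ are $C^1$. In a neighbourhood of that point, \eqref{eq:env} and \eqref{eq:V} then show that $Z$ is bounded below and that $h(x,\theta)\le\bar h(x)$ for an integrable function $\bar h$. By (O2) and dominated convergence, $\theta\mapsto h(\cdot,\theta)\in L^1$ is continuous near generic points, which justifies the uses of Fubini's theorem below.

Apply (O3) for each $x$ and integrate. On every segment in the neighbourhood, the map $\theta\mapsto\min\{h(\cdot,\theta),t\}\in L^1$ has variation at most
\begin{equation}\label{eq:var}
C\int\min\{\bar h(x),t\}\,dx .
\end{equation}
Taking $t=1$, we see that $h$, $Z$ and $f$ have bounded variation on these segments. Let $\T_0$ be a countable dense subset of $\T$ for the norm $\sup|\varphi|+\sup|\nabla\varphi|$. By Lebesgue's theorem on functions of bounded variation, for almost every $\theta$ the coordinate difference quotients of $f$ are bounded in $L^1$, and $Z$ and all the $\E_\theta\varphi$ with $\varphi\in\T_0$ have partial derivatives. At such $\theta$, the partial derivatives of $\E_\theta\varphi$ exist for every $\varphi\in\T$ and depend continuously on $\varphi$. So \eqref{eq:dual} is well defined, and it suffices to bound $|\partial_v\E_\theta\varphi|$ for $\varphi\in\T_0$.

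If $m=1$, the partial derivatives of $F(x\mid\theta)$ likewise exist for almost every $(x,\theta)$, with difference quotients bounded uniformly in $x$. Dominated convergence gives $\partial_v\E_\theta\varphi=-\int\varphi'\,\partial_vF\,dx$. As $\varphi'$ ranges over all smooth compactly supported functions, \eqref{eq:wim1} follows by duality in $L^2(f)$ whenever \eqref{eq:dual} is finite.

Fix $\varphi\in\T_0$. For a given $\theta$, put $\psi=\varphi-\E_\theta\varphi$ and
\[
I_j(\theta')=|\det B_0(\theta')|^{-1}\int\psi(x)h_j(x,\theta')\,dx .
\]
Then $\E_{\theta'}\varphi-\E_\theta\varphi=Z(\theta')^{-1}|\det B_0(\theta')|\sum_jI_j(\theta')$, and the sum vanishes at $\theta'=\theta$. By \eqref{eq:var}, the partial derivatives of $\int\varphi\min(h,t_J)\,dx$ and $\int\min(h,t_J)\,dx$ tend to zero in $L^1$ near generic points. They therefore tend to zero almost everywhere along a subsequence, and the integrals themselves also tend to zero. So the sum can be differentiated term by term along this subsequence. Using \eqref{eq:V}, we obtain for almost every $\theta$ and all $v$
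\begin{equation}\label{eq:sum}
|\partial_v\E_\theta\varphi|\lesssim\sum_j|\partial_vI_j(\theta)| ,
\end{equation}
where $\psi$ is held fixed in differentiating $I_j$.

\paragraph{Step 3: averages over a layer.}
If $m=1$, let $a=1/2$. If $m\ge2$, choose a rational $a\in(0,1/m)$ with $2(1+m-ma)<\gamma$, which is possible because $\gamma>2m$. In both cases $a\le1/2$, $ma<1$, and $\eta=\frac12-(1+m-ma)/\gamma$ is positive. Moreover,
\begin{equation}\label{eq:eta}
t_j^{1/2}\,r_j^{1+m(1-a)}\lesssim2^{-\eta j}.
\end{equation}
Fix $\theta\in S$, and put $Q^2=\E_\theta|\nabla\varphi|^2$ and $\omega_j=Qt_j^{-1/2}V_j^{-a}$. By (U), $h\ge t_j/\kappa$ on $H_j$, so
\[
\int_{H_j}|\nabla\varphi|^2\lesssim|H_0|\,Q^2/t_j .
\]
Let $Y$ and $Y_j$ be independent and uniform on $H_0$ and $H_j$. For $0<\lambda\le1$, the point $(1-\lambda)Y+\lambda Y_j$ lies in $H_j$. Its density is at most
\[
\min\left\{\frac{(1-\lambda)^{-m}}{|H_0|},\frac{\lambda^{-m}}{|H_j|}\right\}\lesssim\frac{\min\{1,(\lambda^mV_j)^{-1}\}}{|H_0|}\le\frac{(\lambda^mV_j)^{-2a}}{|H_0|}.
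\]
The Cauchy--Schwarz inequality gives $\E|\nabla\varphi((1-\lambda)Y+\lambda Y_j)|\lesssim\lambda^{-ma}\omega_j$. Integrating over $\lambda$ and using \eqref{eq:size}, we get $\E|\varphi(Y_j)-\bar\varphi|\lesssim Rr_j\omega_j$, where $\bar\varphi=\E\varphi(Y)$. Hence, by \eqref{eq:V} and \eqref{eq:eta},
\[
|\E_\theta\varphi-\bar\varphi|\le\frac1Z\sum_jb_j\int_{H_j}|\varphi-\bar\varphi|\lesssim RQ\sum_jt_j^{1/2}r_jV_j^{1-a}\lesssim RQ .
\]
Also $Q\lesssim r_j\omega_j$, because $V_j^a\lesssim r_j^{ma}\le r_j$. We conclude that
\begin{equation}\label{eq:avg}
\E|\nabla\psi(Y_j)|\lesssim\omega_j,\qquad\E|\psi(Y_j)|\lesssim Rr_j\omega_j .
\end{equation}

\paragraph{Step 4: the derivative of a layer.}
Put $u_j(z,\theta')=h_j(c_j(\theta')+B_j(\theta')z,\theta')/b_j$. These functions belong to one definable family satisfying the assumptions of Lemma~\ref{lem:tube}. Let $\Gamma_j$ be the resulting maps. A change of variables gives
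\[
I_j(\theta')=b_jV_j(\theta')\int\psi\bigl(c_j(\theta')+B_j(\theta')z\bigr)\,u_j(z,\theta')\,dz .
\]
At generic points $V_j$, $c_j$ and $B_j$ are $C^1$, and the increments of $u_j$ are $O(|v|)$ in $L^1$ by Lemma~\ref{lem:tube}. The same formula with $\varphi$ or $1$ in place of $\psi$ shows that $\int\varphi h_j\,dx$ and $\int h_j\,dx$ have increments $O(|v|)$ there. By Stepanov's theorem they are differentiable almost everywhere. Thus $I_j$ is differentiable at $\theta$ for almost every $\theta$.

By \eqref{eq:size} and \eqref{eq:avg}, the function $\psi_j(z)=\psi(c_j(\theta)+B_j(\theta)z)$ satisfies
\[
\int_{D_j}(|\psi_j|+|\nabla\psi_j|)\lesssim Rr_j\omega_j .
\]
Now vary $V_j$, the affine map and $u_j$ in turn; the cross terms are $o(|v|)$. Using \eqref{eq:avg} for the first two and Lemma~\ref{lem:tube} for the third, we obtain
\[
|\partial_vI_j|\lesssim t_j\omega_j\Bigl\{Rr_j|\partial_vV_j|+V_j\bigl(|\partial_vc_j|+\|\partial_vB_j\|\bigr)+V_jRr_j|\partial_v\Gamma_j|\Bigr\}.
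\]
Define
\[
\Xi_j=\left(\Bigl(\frac{V_j}{r_j^m}\Bigr)^{1-a},\ \frac{c_j-c}{Rr_j},\ \frac{B_j}{Rr_j},\ \Gamma_j\right).
\]
Since $t_j\omega_j=Qt_j^{1/2}V_j^{-a}$ and $V_j\lesssim r_j^m$, the last bound and \eqref{eq:eta} give
\[
|\partial_vI_j|\lesssim QR\,t_j^{1/2}r_j^{1+m(1-a)}|\partial_v\Xi_j|\lesssim QR\,2^{-\eta j}|\partial_v\Xi_j| .
\]
The maps $\Xi_j$ do not depend on $\varphi$. By \eqref{eq:dual} and \eqref{eq:sum}, for almost every $\theta\in S$ and all $v$,
\[
\{v^\top W(\theta)v\}^{1/2}\lesssim R\sum_j2^{-\eta j}|\partial_v\Xi_j(\theta)| .
\]
The $\Xi_j$ are uniformly bounded on $S$ by \eqref{eq:V} and \eqref{eq:size}. They belong to one definable family, indexed by $(t_j,b_j,r_j,c,R)$. Lemma~\ref{lem:area} therefore gives $\int_S\pi_W\le CR^d$, with $C$ independent of $c$ and $R$, and shows that $W$ is finite almost everywhere on $S$. Since $\gamma>m+2$, all second moments are finite, and the sets $S$ exhaust $\Theta$ as $R\to\infty$. \qed

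\section*{Proof of Theorem \ref{th:proper}}

Constants may now depend on the data. Take $\mu$ and $A$ from (E$_\gamma$), and put
\[
u_i=1+|A^{-1}(x_i-\mu)|,\qquad\tilde A=\begin{pmatrix}A&\mu\\0&1\end{pmatrix}.
\]
The likelihood satisfies $L(\theta)\le K^n|\det A|^{-n}\prod_iu_i^{-\gamma}$.

Let $J$ index $m+1$ affinely independent observations, and let $X_J$ be the invertible matrix with columns $(x_i^\top,1)^\top$, $i\in J$. The columns of $Y=\tilde A^{-1}X_J$ have norms at most $u_i$. Since $u_i\ge1$, Hadamard's inequality bounds every cofactor of $Y$ by $\prod_{i\in J}u_i$. From $\tilde A=X_JY^{-1}$ and $\det Y=\det X_J/\det A$, we deduce
\begin{equation}\label{eq:det}
|\det A|^{-1}\lesssim\|\tilde A\|^{-1}\prod_{i\in J}u_i .
\end{equation}
If $\gamma\ge n$, the $n$th power of \eqref{eq:det} gives $L(\theta)\lesssim\|\tilde A\|^{-n}$. If \eqref{eq:det} holds for every $J$ of size $m+1$, the geometric mean over $J$ gives $|\det A|^{-n}\lesssim\|\tilde A\|^{-n}\prod_{i=1}^nu_i^{m+1}$. The same bound on $L$ follows, since $\gamma>m+1$.

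Put $R(\theta)=1+(\E_\theta|X|^2)^{1/2}$. As $\gamma>m+2$, we have $R(\theta)\lesssim1+|\mu|+\|A\|\lesssim\|\tilde A\|$, so $L(\theta)\lesssim R(\theta)^{-n}$. Apply Theorem~\ref{th:vol} to the sets $\{2^j\le R(\theta)<2^{j+1}\}$. For $0\le s<n-d$, this gives
\[
\int_\Theta R(\theta)^sL(\theta)\pi_W(\theta)\,d\theta\lesssim\sum_{j\ge0}2^{j(s-n+d)}<\infty .\eqno\qed
\]

\section*{Proof of Corollary \ref{cor:lc}}

Condition (U) holds with $\kappa=1$. The envelope bound for log-concave densities is standard, and we recall the argument. Such a density has a finite supremum $M$, and $\{f>M/e\}$ is a bounded convex set with nonempty interior. By John's theorem, choose $\mu$ and $A$ so that, in the coordinates $z=A^{-1}(x-\mu)$, this set contains $\{|z|<1\}$ and is contained in $\{|z|\le m\}$. Since $f$ integrates to one, $M|\det A|$ is bounded in terms of $m$.

Take $z_0$ at which $f>Me^{-1/2}$. At distance $3m$ from $z_0$ we have $f\le M/e$. By concavity of $\log f$ along rays, $f\le Me^{-|z-z_0|/(6m)}$ whenever $|z-z_0|\ge3m$. Hence (E$_\gamma$) holds for every $\gamma$, and Theorem~\ref{th:proper} applies with $\gamma>\max(3,2m,n)$. \qed

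\section*{Proof of Theorem \ref{th:lrm}}

(i) Let $G$ be the distribution function of the errors. For the $i$th observation, at $y_i=x_i^\top\beta+\sigma z$, the vector $\nabla_\theta F/f$ in \eqref{eq:wim1} is
\begin{equation}\label{eq:score}
\left(-x_i,\ -z,\ \sigma\,\frac{\nabla_\alpha G(z\mid\alpha)}{g(z\mid\alpha)}\right).
\end{equation}
Summing the WIMs over $i$ shows that $\det W=\sigma^{2k}w(\alpha)^2$ for a function $w\ge0$. The diagonal blocks of $W$ are $\bX^\top\bX$, $n\E_\alpha\epsilon^2$ and $n\sigma^2W_g(\alpha)$, where $W_g$ is the WIM of the error family. Fischer's inequality gives
\[
w(\alpha)^2\le n^{k+1}\det(\bX^\top\bX)\,\E_\alpha\epsilon^2\,\det W_g(\alpha).
\]
If $k\ge1$, then $\sup_\alpha\E_\alpha\epsilon^2<\infty$, so $w$ is integrable by Theorem~\ref{th:vol}. If $k=0$, then $W$ is constant. It is nonsingular because $\bX$ has full rank and $\epsilon$ is not constant.

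(ii) Call a set $J$ of indices \emph{consistent} if the equations $y_i=x_i^\top\beta$, $i\in J$, have a solution. There are finitely many inconsistent sets, so there is $\delta>0$ such that $\{i:|y_i-x_i^\top\beta|<\delta\}$ is consistent for every $\beta$. By adding linearly independent rows, this set can be enlarged to a consistent set $J$ of rank $p$. At least $q$ indices lie outside $J$, and their residuals are at least $\delta$ in absolute value. Also, $J$ contains a set $B$ of $p$ linearly independent rows. Summing over all sets $B$ of $p$ independent rows, we get for every $\beta$
\[
\prod_{i=1}^n\left(1+\frac{|y_i-x_i^\top\beta|}{\sigma}\right)^{-\gamma}\lesssim\min(1,\sigma)^{\gamma q}\sum_B\prod_{i\in B}\left(1+\frac{|y_i-x_i^\top\beta|}{\sigma}\right)^{-\gamma}.
\]
Each product on the right integrates over $\beta$ to a constant times $\sigma^p$. By (i),
\[
\M\lesssim\int_0^\infty\sigma^{d-1-n}\min(1,\sigma)^{\gamma q}\,d\sigma,
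\]
which is finite under \eqref{eq:exact}.

(iii) Fix $\alpha$ in the given set, and let constants depend on it. For small $\varepsilon>0$, large $\sigma$ and $|\beta|\le\varepsilon\sigma$, all standardised residuals lie in the interval where $g$ is bounded below. The integral over $\beta$ of $\sigma^k$ times the likelihood is then at least a constant times $\sigma^{d-1-n}$. Hence $\M>0$, and $\M=\infty$ if $n\le d$.

Next take $\beta_0$ with exactly $q$ nonzero residuals, and let $\sigma\le1$ and $|\beta-\beta_0|\le\varepsilon\sigma$. Then $n-q$ of the factors $g$ are bounded below. Under the lower tail bound, each of the other $q$ is at least a constant times $\sigma^\gamma$. The same integral is now at least a constant times $\sigma^{d-1-n+\gamma q}$, so $\M=\infty$ if $n-d\ge\gamma q$. When $q=0$ the tail bound is not used, and the two cases together give $\M=\infty$ for every $n$. \qed

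\section*{Proof of Theorem \ref{th:skew}}

(i) Condition (T) is immediate, and $g\le2f_0$ gives the envelope and bounded second moments. For (U), assume by symmetry that $\alpha\ge0$. The function $\tilde g(z)=2f_0(z)\min\{F_1(\alpha\xi(z)),1/2\}$ is nondecreasing for $z\le0$ and equals $f_0$ for $z\ge0$. Also $\tilde g\le g\le2\tilde g$. Thus $\{g>t\}$ lies in the interval $\{\tilde g>t/2\}$, on which $g>t/2$. So (U) holds with $\kappa=2$, and Theorem~\ref{th:vol} applies.

(ii) and (iii) The skew-normal and two-piece normal densities are positive, continuous, definable and log-concave. They are bounded by $2\phi(z/2)$, so Theorem~\ref{th:lrm} applies with every $\gamma>3$. For the skew-$t$ it applies with $\gamma=\nu+1$, by the proof of (i), and the lower tail bound holds because $\xi$ is bounded.

It remains to show that $w>0$ almost everywhere. By \eqref{eq:score}, it suffices that $(\partial G/\partial\alpha)/g$ is not an affine function of $z$. For the skew-normal and skew-$t$,
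\[
\frac{\partial}{\partial\alpha}G(z\mid\alpha)=\int_{-\infty}^z2f_0(s)\,\xi(s)\,F_1'(\alpha\xi(s))\,ds
\]
is even and strictly negative. An affine ratio would therefore be constant. This would make $g$ even, which is false for $\alpha\ne0$. For the two-piece normal and $z<0$, the ratio is $\Phi(s)/\phi(s)-s$ with $s=z/(1+\alpha)$, which is not affine. \qed

\section*{Proof of Theorem \ref{th:sharp}}

In each example the second moments are bounded, and for every sample from a fixed ball the likelihood is bounded below uniformly in $\theta$. It therefore suffices to show that $\int\pi_W=\infty$.

(i) Take the normal distribution with mean $\theta\in(0,1)$ and standard deviation $s(\theta)=2+\sin(1/\theta)$. Then $W=1+s'(\theta)^2$, and $s$ has infinite variation. Any sample will do.

(ii) For $0<\theta<1/4$, let $f$ equal $\frac12-\theta$ on $[0,1]$, $\theta^2$ on $(1,2)$, and $\frac12+\theta-\theta^2$ on $[2,3]$. For $1<x<2$ we have $|\partial F/\partial\theta|=1-2\theta(x-1)\ge1/2$, so $\pi_W(\theta)\ge1/(2\theta)$. Take samples in $[0,1]$.

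(iii) Let $\gamma=\max(3,2m)$ and $\theta>3$. Let $h(x,\theta)$ equal $1$ for $|x|\le1$, $\theta^{-\gamma}$ for $1<|x|\le\theta$, and $0$ elsewhere. Conditions (T), (U) and (E$_\gamma$) hold, and we take samples in the unit ball. If $v_m$ is the volume of that ball, then $Z=v_m(1+\theta^{m-\gamma}-\theta^{-\gamma})$.

For $m=1$ and $1<x<\theta/2$, we have $1-F=(\theta-x)\theta^{-3}/Z$. Its derivative in $\theta$ is $\theta^{-3}(3x/\theta-2)/Z+O(\theta^{-5})$. Since $f\asymp\theta^{-3}$ on this interval, \eqref{eq:wim1} gives $W\gtrsim\theta^{-2}$ for large $\theta$.

For $m\ge2$, fix a smooth $\varphi$ equal to $0$ for $|x|\le1$ and to $1$ for $|x|\ge2$. Then $\E_\theta|\nabla\varphi|^2\asymp\theta^{-2m}$, and $\E_\theta\varphi=\theta^{-2m}(v_m\theta^m-C_\varphi)/Z$ for a constant $C_\varphi$. The derivative of the latter is asymptotic to $-m\theta^{-m-1}$, so \eqref{eq:dual} again gives $W\gtrsim\theta^{-2}$.

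In both cases $\pi_W(\theta)\gtrsim1/\theta$ for large $\theta$, which is not integrable. \qed

\end{document}
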